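# Logarithmically Many Sample Paths Suffice for Multi-Stage Linear Optimization with Unknown Correlation Structure

Claude

*Autonomous unpublished manuscript*

Data-driven methods for multi-stage linear optimization converge even when the correlation across stages is unknown. However, their general guarantees require a number of sample paths that is exponential in the number $d$ of uncertain parameters. We show that $O(\log d)$ paths suffice, at any fixed accuracy, whenever the total influence of the past on each parameter is bounded. The dependence may be nonlinear, nonstationary, dense and of unlimited range, and its structure need not be known. A single estimate of the process yields near-optimal decision rules for all problems with Lipschitz costs, including those with integer decisions. For continuous decisions, one linear optimization problem of polynomial size is near-optimal among all decision rules, up to a small expected violation of each constraint. The result has a sharp threshold. If the Lipschitz weights of each conditional distribution sum to at most $L$, the sample complexity is $\Theta(\log d)$ for $0<L<1$ and $2^{\Omega(d)}$ for $L>1$. The proofs rest on a junta theorem for dependent processes.

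*Key words:* multi-stage stochastic programming; sample complexity; finite adaptability; nested distance; juntas.

## 1. Introduction

In multi-stage linear optimization, uncertain parameters $\xi_1,\dots,\xi_d$ are revealed over time, and each decision may depend only on those already seen. The problem is

$$
\text{minimize}\quad \mathbb E[c(\xi)^\top x(\xi)]\qquad\text{subject to}\quad A(\xi)x(\xi)\le b(\xi)\ \text{ almost surely}. \tag{1}
$$

In applications, the distribution of $\xi$ is known only through $N$ historical sample paths. A retailer may have sales histories for a few dozen past seasons, each covering many products and weeks. Thus $N$ is often much smaller than $d$, and it is unclear which parameters depend on which.

Bertsimas, Shtern and Sturt (2023) showed that the correlation structure need not be identified. They place an uncertainty set around each path, approximate the resulting problem by finite adaptability (Bertsimas and Caramanis 2010), and prove asymptotic guarantees under arbitrary correlation. These guarantees take effect only for very large data sets. Under the uniform distribution on $[0,1]^d$, for instance, $N$ boxes of radius $1/4$ contain a new path with probability at most $N2^{-d}$.

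The same difficulty arises when a process is estimated in the nested distance (Pflug and Pichler 2012, 2016). For Lipschitz conditional distributions, Backhoff et al. (2022) obtain the rate $N^{-1/(d+1)}$. Better bounds are known for Markov processes (Backhoff et al. 2022, Park and Hanasusanto 2025) and for sparse mixture transition models (Ost and Takahashi 2023). Such models prescribe the form of the dependence.

This paper asks how much data is needed when the strength of the dependence is bounded but its form is arbitrary. We measure strength by the *total influence* $B$, a quantity of the type introduced by Dobrushin (1970). Our contributions are the following.

- **Logarithmic sample complexity.** From $\exp(\tilde O(B^2/\delta))\log d$ paths, we estimate the process to accuracy $\delta$ per coordinate in the nested distance. The estimate gives $\delta$-optimal decision rules for all mixed-integer problems with normalized Lipschitz costs simultaneously (Theorem 2).
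- **A tractable method.** For Problem (1) with bounded continuous decisions, a version of finite adaptability is near-optimal among all decision rules. At fixed accuracy it needs $O(\log d)$ paths and one linear optimization problem of polynomial size. No recourse assumption is made (Theorem 3).
- **A sharp threshold.** The factor $\log d$ is necessary, and the exponent $1/\delta$ is optimal up to a logarithm. When the Lipschitz weights may sum to any constant above one, the sample complexity becomes exponential (Theorem 4). Stable processes above this threshold still need only $O(\log d)$ paths (Theorem 5).
- **A structure theorem.** Under bounded total influence, every Lipschitz function of the history with bounded total weight is close to a function of boundedly many coordinates, known as a *junta*. The approximation does not increase the total influence (Theorem 1).

Junta theorems originate with Friedgut (1998). Austin (2016) treated Lipschitz functions under product measures, and Koehler et al. (2023) treated mixing Markov random fields of bounded degree. Theorem 1 allows unbounded degree and degenerate conditional distributions. Its preservation of influence is what stops estimation errors from growing over the horizon. We know of no earlier guarantee for multi-stage optimization that is logarithmic in $d$ under unknown, dense, nonparametric dependence.

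Section 2 gives the setting and Section 3 the structure theorem. Sections 4 and 5 contain the statistical and computational guarantees. Section 6 establishes the threshold, and Section 7 concludes. The proofs are in the electronic companion.

**Notation.** We write $[d]=\{1,\dots,d\}$, with $d\ge2$, and $[z]_+=\max\{z,0\}$. The letter $C$ denotes absolute constants. The average over the $N$ independent sample paths is $\mathbb E_N$. The set of distributions on $[0,1]$ is $\mathcal M$, its 1-Wasserstein distance is $W$, and $\mu\varphi=\int\varphi\,d\mu$. For $u\in\mathbb R^d_+$, a map $f$ from $[0,1]^d$ to $\mathbb R$ or $\mathcal M$ is *$u$-Lipschitz* if the distance between $f(\zeta)$ and $f(\zeta')$ is at most $\sum_su_s|\zeta_s-\zeta'_s|$. Given an integer $q$, we split $[0,1]$ into $q$ equal intervals, and $\langle\zeta\rangle$ rounds each coordinate to the midpoint of its interval.

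## 2. The Data-Driven Setting

### 2.1. Multi-Stage Problems

Let $\xi\in[0,1]^d$ have distribution $\mathbb P$, with coordinates listed in the order in which they are revealed. The decisions lie in a nonempty compact set $X\subset\mathbb R^n$, which may impose integrality and any other deterministic constraints. A *decision rule* is a measurable map $x:[0,1]^d\to X$ in which $x_j$ depends only on $\xi_{1:\tau(j)}$, for given $\tau(j)\in\{0,\dots,d\}$. This covers every grouping of the coordinates into stages.

A *Lipschitz problem* has the form

$$
J^*=\inf_{x(\cdot)}\ \mathbb E[F(x(\xi),\xi)], \tag{2}
$$

where $F$ is continuous and all the functions $F(x,\cdot)$ are $u$-Lipschitz for a common $u$ with $\sum_su_s\le1$. Convexity is not required. Problem (1) takes this form, after scaling, when constraint violations are charged at linear prices.

**Example 1.** In lot sizing, period $s$ has a setup decision $z_s\in\{0,1\}$, production $p_s\in[0,z_s]$, demand $\xi_s$ and closing stock $I_s\in[0,1]$. Any imbalance is settled on a spot market at cost $|I_{s-1}+p_s-\xi_s-I_s|$. With arbitrary setup, production and holding prices, the average cost per period is $u$-Lipschitz with $u_s=1/d$. An error of $\delta$ in (2) is an excess cost of $\delta$ per period. □

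### 2.2. Total Influence

Let $P_s(\zeta)\in\mathcal M$ be a version of the conditional distribution of $\xi_s$ given $\xi_{1:s-1}=\zeta_{1:s-1}$. We call $P_s$ a *kernel*.

**Definition 1.** A nonnegative, strictly lower triangular matrix $\Gamma=(\gamma_{sr})$ with rows $\Gamma_s$ is an *influence matrix* for $\mathbb P$ if each $P_s$ can be chosen $\Gamma_s$-Lipschitz. The *total influence* on coordinate $s$ is defined by

$$
v_s=1+\sum_{r<s}\gamma_{sr}v_r .
$$

The class $\mathcal P_d(B)$ consists of the distributions having an influence matrix with $\max_sv_s\le B$. The class $\mathcal L_d(L)$ consists of those having one with all row sums at most $L$.

Every process with Lipschitz kernels has finite total influence. By induction, $\mathcal L_d(L)\subseteq\mathcal P_d(1/(1-L))$ for $L<1$. The condition $L<1$ is a nonstationary form of the usual contraction condition for chains with infinite memory (Doukhan and Wintenberger 2008). The decision maker knows $B$, but not $\Gamma$.

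**Example 2.** Let $\xi_s=h_s(\xi_{1:s-1},\varepsilon_s)\in[0,1]$ with independent noise $\varepsilon_s$. Suppose that each $h_s(\cdot,\varepsilon)$ is $\Gamma_s$-Lipschitz and each row of $\Gamma$ sums to at most $0.9$. Then $B=10$ for every $d$. The functions $h_s$ may be unrelated to one another. Each may depend nonlinearly on the entire history, with no single weight being large. A common factor $\xi_1$ may affect all later coordinates, so correlations need not decay. □

Let $Q_s(\zeta,\cdot)$ be the quantile function of $P_s(\zeta)$. We realize the process from independent uniform *shocks* $\omega_s\in[0,1]$ as

$$
\xi_s=Q_s(\xi,\omega_s). \tag{3}
$$

Recall that the $L^1$ distance between two quantile functions equals the distance $W$ between their distributions.

We call $\Theta=(\theta_{sr})_{r\le s}$ a *response matrix* if the following holds. Whenever two histories $\zeta_{1:r},\zeta'_{1:r}$ differ only in coordinate $r$, their continuations under (3) with common shocks satisfy $\mathbb E|\xi_s-\xi'_s|\le\theta_{sr}|\zeta_r-\zeta'_r|$. By induction, $(I-\Gamma)^{-1}$ is a response matrix, and its row sums are the numbers $v_s$.

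## 3. A Structure Theorem

For an integer $q\ge2$, let

$$
k(q)=q\,2^{\lceil 7q\sqrt{\log q}\,\rceil}\le q^{Cq}.
$$

**Theorem 1.** *Let $\mathbb P$ have total influences $v$. Let $f:[0,1]^d\to\mathcal M$ be $u$-Lipschitz, with $u$ supported on $[t]$. There exist $S\subseteq[t]$ with $|S|\le k(q)$, a vector $w\ge 0$ supported on $S$, and a $w$-Lipschitz map $G:[0,1]^S\to\mathcal M$ such that $w\cdot v\le u\cdot v$ and*

$$
\max\Big\{\mathbb E\,W\big(f(\xi),G(\xi_S)\big),\ \mathbb E\,W\big(f(\xi),G(\langle\xi_S\rangle)\big)\Big\}\le\frac{2(1+u\cdot v)}{q}.
$$

*The same holds for $[0,1]$-valued $f$ and $G$, with the absolute difference in place of $W$.*

*Proof.* See Section EC.1. □

Keeping the largest weights of $f$ would not suffice. A function of many weakly weighted coordinates can fluctuate because those coordinates have a common cause. The set $S$ is therefore chosen by cumulative influence, and it may contain coordinates that do not appear in $f$ at all. The value $G(y)$ is the mean of $f$ in a modified process whose coordinates in $S$ are overwritten by $y$. Overwriting, unlike conditioning, carries no information backward in time. This is why the weights are preserved.

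## 4. Finite-Sample Guarantees

### 4.1. The Estimator

Theorem 1 reduces each kernel to a function of $k(q)$ variables. Enumerating all such functions would give a sample bound doubly exponential in $q$. The next result provides a much shorter list.

**Proposition 1.** *Let $q\ge\max\{2,B\}$. For each $s$ there is a list $\mathcal G_s$ of pairs $(G,w)$, depending only on $(s,d,q,B)$, with $\log|\mathcal G_s|\le q^{Cq}\log d$. In each pair, $w$ is supported on at most $k(q)$ coordinates of $[s-1]$, and $G$ is a $w$-Lipschitz kernel. For every $\mathbb P\in\mathcal P_d(B)$, some pair satisfies*

$$
w\cdot v\le v_s-\tfrac12,\qquad \mathbb E\,W(P_s(\xi),G(\xi))\le 90B/q .
$$

*Proof.* See Section EC.2. □

Set $q=\lceil2160B^2/\delta\rceil$ and $\eta=90B/q$. We screen the list by a minimum-distance test in the manner of Yatracos (1985). Let $\Phi_q$ be the $2^q$ continuous functions on $[0,1]$ that vanish at zero and have slope $\pm1$ on each of the $q$ intervals. For listed kernels $G,G'$, let $\varphi_\zeta$ be the first maximizer in $\Phi_q$ of $G(\zeta)\varphi-G'(\zeta)\varphi$. For a listed kernel $H$, define

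$$
Z_{H,G,G'}(\zeta)=H(\zeta)\varphi_\zeta-\varphi_\zeta(\zeta_s).
$$

We *accept* $H$ if $|\mathbb E_NZ_{H,G,G'}|\le2\eta$ for all $G,G'$.

For $s=1,\dots,d$ in turn, choose an accepted pair $(\hat P_s,\hat\Gamma_s)$ that minimizes $\sum_{r<s}\hat\gamma_{sr}\hat v_r$, and set $\hat v_s=1+\sum_{r<s}\hat\gamma_{sr}\hat v_r$. If no pair is accepted, choose any. Thus, among the kernels that fit the data, we select one of least total influence. The selected kernels define a distribution $\hat{\mathbb P}$.

### 4.2. The Main Result

**Theorem 2.** *Let $\mathbb P\in\mathcal P_d(B)$, let $\delta,\beta\in(0,1)$, and suppose that*

$$
N\ge\exp\Big(C\,\frac{B^2}{\delta}\log\frac{2B}{\delta}\Big)\log\frac d\beta .
$$

*With probability at least $1-\beta$, both of the following hold.*

*(a) When $\xi\sim\mathbb P$ and $\hat\xi\sim\hat{\mathbb P}$ are generated from common shocks, $\mathbb E|\xi_s-\hat\xi_s|\le\delta$ for every $s$.*

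*(b) For every Lipschitz problem, dynamic programming with the kernels $\hat P_s$ gives a value $\hat J$ and a decision rule $\hat x$ with*

$$
|\hat J-J^*|\le\delta,\qquad \mathbb E_{\mathbb P}[F(\hat x(\xi),\xi)]\le J^*+\delta .
$$

*Proof.* See Section EC.3. □

The benchmark $J^*$ is the optimum over all decision rules under the true distribution. The sample size does not depend on the number of decisions or constraints, or on integrality. The coupling in (a) is bicausal, so the nested distance with cost $\|\zeta-\zeta'\|_1/d$ is at most $\delta$. In particular, the 1-Wasserstein ambiguity set of radius $\delta$ around $\hat{\mathbb P}$, for the same cost, contains $\mathbb P$.

## 5. Near-Optimality of Finite Adaptability

Theorem 2 is statistical, and the dynamic program in it may be intractable. We now give a polynomial-size method for Problem (1) with $X=[0,1]^n$ and with $A,b,c$ affine in $\xi$. Write

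$$
g_0(x,\zeta)=c(\zeta)^\top x,\qquad g_i(x,\zeta)=a_i(\zeta)^\top x-b_i(\zeta)\quad(i\in[m]).
$$

Scale each $g_i$ so that its coefficients, as a polynomial in $(x,\zeta)$, have absolute sum at most one. We assume that (1) is feasible and denote its optimal value by $J^*$.

Fix $q$ and let $k=k(q)$. Let $\mathcal H$ consist of the decision rules

$$
x_j(\zeta)=\sum_{S\subseteq[\tau(j)],\ |S|\le k}z_{j,S,\langle\zeta_S\rangle},\qquad 0\le z_{j,S,y}\le\pi_{j,S},\qquad\sum_S\pi_{j,S}\le1 .
$$

Each decision is a convex combination of piecewise static rules, and each such rule partitions at most $k$ coordinates into boxes. We solve

$$
\underset{x\in\mathcal H}{\text{minimize}}\quad\mathbb E_N[g_0(x(\xi),\xi)]\qquad\text{subject to}\quad\mathbb E_N[g_i(x(\xi),\xi)]_+\le\delta/2\quad(i\in[m]). \tag{4}
$$

In epigraph form, this is a linear optimization problem with $O(n(d+1)^kq^k+mN)$ variables and constraints.

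**Theorem 3.** *Let $\delta,\beta\in(0,1)$, $R=\lceil32/\delta^2\rceil$ and $q=\lceil2^{R+3}BR\rceil$. Suppose that $N\ge C\delta^{-2}\big(q^k+k\log d+\log(1/\beta)\big)$. With probability at least $1-\beta$, the following hold.*

*(a) Whatever the distribution $\mathbb P$, every rule in $\mathcal H$ has sample averages of $g_0$ and of each $[g_i]_+$ within $\delta/4$ of their expectations.*

*(b) If $\mathbb P\in\mathcal P_d(B)$, then (4) is feasible, and each optimal solution $\hat x$ satisfies*

$$
\mathbb E[g_0(\hat x(\xi),\xi)]\le J^*+\delta,\qquad\max_{i\in[m]}\mathbb E[g_i(\hat x(\xi),\xi)]_+\le\delta .
$$

*Proof.* See Section EC.4. □

By (a), the in-sample performance of (4) is reliable under arbitrary correlation. Bounded influence is needed only to show that the restriction to $\mathcal H$ loses little. The constants are very large: $q^k$ is triply exponential in $1/\delta^2$. The theorem concerns the scaling in $d$, $m$ and $n$, and does not recommend practical values of $q$ and $k$.

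## 6. A Sharp Threshold

### 6.1. Lower Bounds

Consider the repeated newsvendor problem in which $x_s\in[0,1]$ is chosen just before $\xi_s$ is revealed, and $F(x,\xi)=\frac1d\sum_s|x_s-\xi_s|$. This is both a Lipschitz problem and a multi-stage linear optimization problem. Let $\mathcal R(N,d,L)$ be its minimax expected excess cost over $\mathcal L_d(L)$, where all randomized procedures are allowed.

**Theorem 4.** *Let $h=\lfloor d/2\rfloor$. There is an absolute constant $c_0>0$ such that the following hold.*

*(a) If $0<L\le1$, then $\mathcal R(N,d,L)\ge\frac L8(1-2^N/h)$.*

*(b) If $0<L\le1$ and $k\in[h]$, then $\mathcal R(N,d,L)\ge\frac L{4k}(1-N2^{-k})$.*

*(c) If $L>1$, then $\mathcal R(N,d,L)\ge\frac{c_0}4(1-N2^{-\lfloor c_Ld\rfloor})$, where $c_L>0$ depends only on $L$.*

*Proof.* See Section EC.5. □

**Corollary 1.** *Fix $L>0$ and a sufficiently small $\delta>0$. As $d\to\infty$, the least $N$ with $\mathcal R(N,d,L)\le\delta$ is*

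$$
\Theta(\log d)\ \text{ if }L<1,\qquad 2^{\Omega(d)}\ \text{ if }L>1 .
$$

*Moreover, for fixed $L<1$ and $\log^2d\le N\le2^{h-1}$, the quantity $\mathcal R(N,d,L)$ is $\Omega(1/\log N)$ and $O(\log\log N/\log N)$.*

*Proof.* The cost lies in $[0,1]$, so Theorem 2 bounds the expected excess cost by $\delta+\beta$. This gives the upper bounds. The lower bounds follow from Theorem 4, with $k=\lceil\log_2(2N)\rceil$ in (b). □

### 6.2. Stable Processes Above the Threshold

The construction behind Theorem 4(c) amplifies small differences. A process may instead have large Lipschitz weights and still damp its shocks. Let $\mathcal S_d(B)$ be the distributions whose kernels have an influence matrix with column sums at most $B$, and a response matrix with row and column sums at most $B$. This is akin to the stability condition of Wu (2005).

For example, take independent binary Markov chains of bounded order, with transition probabilities bounded away from zero, and interleave them in an unknown order. Extend the kernels multilinearly. Continuations with common shocks coalesce at a geometric rate, so the process lies in $\mathcal S_d(B)$ with $B$ independent of $d$.

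**Theorem 5.** *Let $\delta,\beta\in(0,1)$ and $N\ge\exp(C(B/\delta)^7)\log(d/\beta)$. There is an estimator such that, for every $\mathbb P\in\mathcal S_d(B)$, with probability at least $1-\beta$, the conclusion of Theorem 2(b) holds for all Lipschitz problems with weights $u_s=1/d$.*

*Proof.* See Section EC.6. □

## 7. Conclusion

A bound on the strength of the dependence, with no knowledge of its structure, reduces the data needed for multi-stage optimization from exponential to logarithmic in the dimension. For continuous linear problems, finite adaptability achieves this with a formulation of polynomial size. The critical case $L=1$, which includes bounded analogues of random-walk demand, is not settled here. We also do not know whether the column-sum conditions in Theorem 5 can be removed, or whether Problem (4) attains the dependence on $\delta$ in Theorem 2.

## References

Austin T (2016) On the failure of concentration for the $\ell^\infty$-ball. *Israel J. Math.* 211.

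Backhoff J, Bartl D, Beiglböck M, Wiesel J (2022) Estimating processes in adapted Wasserstein distance. *Ann. Appl. Probab.* 32(1).

Bartlett PL, Mendelson S (2002) Rademacher and Gaussian complexities: Risk bounds and structural results. *J. Mach. Learn. Res.* 3.

Beck A, Teboulle M (2009) A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2(1).

Bertsekas DP, Shreve SE (1978) *Stochastic Optimal Control: The Discrete Time Case* (Academic Press).

Bertsimas D, Caramanis C (2010) Finite adaptability in multistage linear optimization. *IEEE Trans. Automat. Control* 55(12).

Bertsimas D, Shtern S, Sturt B (2023) A data-driven approach to multistage stochastic linear optimization. *Management Sci.* 69(1). Preprint title: A data-driven approach for multi-stage linear optimization.

Djellout H, Guillin A, Wu L (2004) Transportation cost-information inequalities and applications to random dynamical systems and diffusions. *Ann. Probab.* 32(3B).

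Dobrushin RL (1970) Prescribing a system of random variables by conditional distributions. *Theory Probab. Appl.* 15(3).

Doukhan P, Wintenberger O (2008) Weakly dependent chains with infinite memory. *Stochastic Process. Appl.* 118(11).

Friedgut E (1998) Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* 18(1).

Kearns M, Singh S (2002) Near-optimal reinforcement learning in polynomial time. *Mach. Learn.* 49.

Kelman E, Kindler G, Lifshitz N, Minzer D, Safra M (2020) Towards a proof of the Fourier–entropy conjecture? *Geom. Funct. Anal.* 30. arXiv:1911.10579.

Koehler F, Lifshitz N, Minzer D, Mossel E (2023) Influences in mixing measures. arXiv preprint.

Kontorovich L, Ramanan K (2008) Concentration inequalities for dependent random variables via the martingale method. *Ann. Probab.* 36(6).

Ost G, Takahashi DY (2023) Sparse Markov models for high-dimensional inference. *J. Mach. Learn. Res.* 24.

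Park H, Hanasusanto GA (2025) Sample complexity of data-driven multistage stochastic programming under Markovian uncertainty. arXiv:2412.19299.

Pflug GC, Pichler A (2012) A distance for multistage stochastic optimization models. *SIAM J. Optim.* 22(1).

Pflug GC, Pichler A (2016) From empirical observations to tree models for stochastic optimization: Convergence properties. *SIAM J. Optim.* 26(3).

Spielman DA (1996) Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inform. Theory* 42(6).

Wu WB (2005) Nonlinear system theory: Another look at dependence. *Proc. Natl. Acad. Sci. USA* 102(40).

Yatracos YG (1985) Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13(2).

Zhang J, Jaillet P (2025) Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv preprint.

# Electronic Companion

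## EC.1. Proof of Theorem 1 from Section 3

Every 1-Lipschitz function on $[0,1]$ that vanishes at zero is uniformly within $1/q$ of a member of $\Phi_q$. Indeed, the slopes can be chosen successively to keep the error at most $1/q$ at the breakpoints, and the error is monotone between them. Kantorovich duality therefore gives

$$
W(\mu,\nu)\le\max_{\varphi\in\Phi_q}(\mu\varphi-\nu\varphi)+2/q. \tag{EC.1}
$$

For $S\subseteq[d]$ and $y\in[0,1]^S$, define the overwritten process by

$$
\xi^y_s=y_s\quad(s\in S),\qquad\xi^y_s=Q_s(\xi^y,\omega_s)\quad(s\notin S).
$$

Given $u$, define the cumulative weights $\rho^\top=u^\top(I-\Gamma)^{-1}$. They satisfy $\rho_r=u_r+\sum_{s>r}\rho_s\gamma_{sr}$ and $\sum_r\rho_r=u\cdot v$.

The next lemma adapts the martingale method for dependent sequences (Djellout et al. 2004, Kontorovich and Ramanan 2008) to the overwritten process.

**Lemma EC.1.** *Let $f$ be real-valued and $u$-Lipschitz. For $s=0,\dots,d$ there is a $u^s$-Lipschitz function $f_s$ such that $\mathbb E[f(\xi^y)\mid\omega_{1:s}]=f_s(\xi^y)$ for all $y$. The vector $u^s$ depends only on $(u,\Gamma,S)$ and is supported on $[s]\cup S$. It satisfies $u^s\cdot v\le u\cdot v$ and, for $s\ge1$, $u^s_s\le\rho_s$.*

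*Proof.* Start with $f_d=f$ and $u^d=u$. If $s\in S$, let $f_{s-1}=f_s$ and $u^{s-1}=u^s$. Otherwise, with $\mathbf e_s$ the $s$th unit vector, let

$$
f_{s-1}(\zeta)=\int f_s(\zeta_{1:s-1},z,\zeta_{s+1:d})\,P_s(\zeta)(dz),\qquad u^{s-1}=u^s+u^s_s(\Gamma_s-\mathbf e_s).
$$

The identity for the conditional expectation holds by construction. The Lipschitz property follows from Kantorovich duality. Since $\Gamma_s\cdot v=v_s-1$, no step increases $u^s\cdot v$. Finally, $u^s_s=u_s+\sum_{r>s,\,r\notin S}u^r_r\gamma_{rs}\le\rho_s$ by backward induction. □

*Proof of Theorem 1.* Write $U=u\cdot v$.

**Step 1: Choice of $S$.** Sort the entries of $\rho$ in decreasing order, padding with zeros. We use the block estimate familiar from sparse approximation. Let $k_j=q2^j$. For $j\ge1$, let $m_j$ be the sum of the entries with ranks in $(k_{j-1},k_j]$, and let $\sigma_j$ be the Euclidean norm of the entries with rank above $k_j$.

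Each entry of rank above $k_l$ is at most $2m_l/k_l$. The entries with ranks in $(k_l,k_{l+1}]$ thus have Euclidean norm at most $2m_l/\sqrt{k_l}$. Hence

$$
\sum_{j\ge1}\sigma_j\sqrt{k_j}\le2\sum_{j\ge1}\sum_{l\ge j}m_l2^{-(l-j)/2}\le7U .
$$

Some $j\le\lceil7q\sqrt{\log q}\,\rceil$ therefore satisfies $\sigma_j\sqrt{k_j\log q}\le U/q$. Let $S$ index the positive entries of rank at most $k_j$. Then $|S|\le k(q)$. Also $S\subseteq[t]$, because $\rho$ is supported on $[t]$.

**Step 2: Choice of $G$.** Let $G(y)=\mathbb E[f(\xi^y)]\in\mathcal M$. For each 1-Lipschitz $\varphi$, apply Lemma EC.1 to $\zeta\mapsto f(\zeta)\varphi$. The vector $w=u^0$ does not depend on $\varphi$. So $G$ is $w$-Lipschitz, $w$ is supported on $S$, and $w\cdot v\le U$.

**Step 3: Concentration, uniformly in $y$.** Fix $y$ and $\varphi$, and consider the martingale $\mathbb E[f(\xi^y)\varphi\mid\omega_{1:s}]$. Its increment vanishes for $s\in S$. For $s\notin S$, given $\omega_{1:s-1}$, the increment lies in an interval of length $\rho_s$. By Hoeffding's lemma, $f(\xi^y)\varphi-G(y)\varphi$ is sub-Gaussian with variance proxy $\sigma_j^2/4$.

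Let $y$ range over the $q^{|S|}$ vectors of midpoints, and $\varphi$ over $\Phi_q$. There are at most $q^{2k_j}$ pairs. The sub-Gaussian maximal inequality and (EC.1) give

$$
\mathbb E\max_yW\big(f(\xi^y),G(y)\big)\le\sigma_j\sqrt{k_j\log q}+\frac2q\le\frac{U+2}{q}. \tag{EC.2}
$$

**Step 4: Substitution of the observed values.** Let $\tilde\xi$ be $\xi^y$ evaluated at the random point $y=\langle\xi_S\rangle$. Both $\xi_{1:s-1}$ and $\tilde\xi_{1:s-1}$ are functions of $\omega_{1:s-1}$. Put $\Delta_s=\mathbb E|\xi_s-\tilde\xi_s|$. Then $\Delta_s\le1/(2q)$ for $s\in S$, and $\Delta_s\le\sum_r\gamma_{sr}\Delta_r$ for $s\notin S$. By induction, $\Delta_s\le v_s/(2q)$.

It follows that $\mathbb E\,W(f(\xi),f(\tilde\xi))\le U/(2q)$. With (EC.2), this yields

$$
\mathbb E\,W\big(f(\xi),G(\langle\xi_S\rangle)\big)\le\frac{3U/2+2}{q}.
$$

Removing the rounding adds at most $\sum_sw_s/(2q)\le U/(2q)$.

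For $[0,1]$-valued $f$, apply the result to the point mass at $f(\zeta)$ and replace $G(y)$ by its mean. The mean is 1-Lipschitz with respect to $W$. □

## EC.2. Proof of Proposition 1 from Section 4.1

We first show that each coordinate, viewed as a function of the shocks, has a short approximate description.

For $h:\{0,1\}^n\to\{0,1\}$ under the uniform distribution, let $\mathrm{Inf}(h)$ be the sum over $i$ of the probability that flipping bit $i$ changes $h$. In terms of Fourier coefficients, $\mathrm{Inf}(h)=4\sum_A|A|\hat h(A)^2$. By Theorem 1.3 of Kelman et al. (2020), there is an absolute constant $C_1$ such that, for all $q\ge2$,

$$
\sum_{|A|\le q}\hat h(A)^2\log\frac1{\hat h(A)^2}\le C_1\,\mathrm{Inf}(h)\log q . \tag{EC.3}
$$

**Lemma EC.2.** *For each $q\ge2$ there is a family $\mathcal D$ of functions $[0,1]^d\to[0,1]$, with $\log|\mathcal D|\le q^{Cq}\log d$, that has the following property. If a process has a response matrix whose $s$th row sums to $\vartheta$, then $\mathbb E|\xi_s-\phi(\omega)|\le22\vartheta/q$ for some $\phi\in\mathcal D$.*

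*Proof.* Note that $\vartheta\ge\theta_{ss}\ge1$. Write each shock in binary. The function $Q_r(\xi,\cdot)$ is monotone with values in $[0,1]$. Its oscillations over the dyadic intervals of length $2^{-i}$ therefore sum to at most one. Consequently, flipping or resampling bits of $\omega_r$ after the first $i$ changes $\xi_r$ by at most $2^{-i}$ in expected absolute value. It changes $\xi_s$ by at most $\theta_{sr}2^{-i}$.

Let $Y$ be the conditional expectation of $\xi_s$ given the first $q$ bits of every shock. Resampling the remaining bits, one shock at a time, shows that $\mathbb E|\xi_s-Y|\le\vartheta2^{-q}\le\vartheta/q$. By Jensen's inequality, the expected absolute changes in $Y$ under the $dq$ single-bit flips sum to at most $2\vartheta$. For $h_z=\mathbb I\{Y>z\}$, this says that

$$
\int_0^1\mathrm{Inf}(h_z)\,dz\le2\vartheta .
$$

Choose $z_l\in[(l-1)/q,l/q)$ with $\mathrm{Inf}(h_{z_l})$ at most its average over that interval. Then

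$$
\Big|Y-\frac1q\sum_{l=1}^qh_{z_l}\Big|\le\frac1q,\qquad\frac1q\sum_{l=1}^q\mathrm{Inf}(h_{z_l})\le2\vartheta .
$$

Fix $h=h_{z_l}$ and let $\alpha=q^{-C_1q}$. Discard the Fourier coefficients with $|A|>q$, whose squares sum to at most $\mathrm{Inf}(h)/q$. Discard also the remaining ones with $\hat h(A)^2<\alpha$. By (EC.3), their squares sum to at most $\mathrm{Inf}(h)/q$. At most $1/\alpha$ coefficients are left, and we round them to multiples of $\sqrt{\alpha/q}$.

The resulting polynomial $p_l$ has $\mathbb E(h-p_l)^2\le(2\,\mathrm{Inf}(h)+1)/q$. Hence $h\ne\mathbb I\{p_l>1/2\}$ with probability at most $(8\,\mathrm{Inf}(h)+4)/q$. The function $\phi=\frac1q\sum_l\mathbb I\{p_l>1/2\}$ therefore satisfies

$$
\mathbb E|\xi_s-\phi|\le\frac{\vartheta+1+16\vartheta+4}{q}\le\frac{22\vartheta}{q}.
$$

Let $\mathcal D$ consist of all functions of this form. Each is specified by at most $q/\alpha$ terms. A term has at most $(dq+1)^q$ possible index sets and $q^{Cq}$ possible coefficients. This gives the bound on $|\mathcal D|$. □

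*Proof of Proposition 1.* Let $k=k(q)$. A *record* for coordinate $s$ consists of:

- a set $S\subseteq[s-1]$ with $|S|\le k$;
- a vector $w$ supported on $S$, whose entries are multiples of $1/(2Bk)$ in $[0,B]$;
- functions $\phi_r\in\mathcal D$ for $r\in S\cup\{s\}$.

There are at most $(d+1)^k(2B^2k+1)^k|\mathcal D|^{k+1}$ records. The logarithm of this number is at most $q^{Cq}\log d$.

Given a record, let $\mu(\omega)$ be the distribution of $\phi_s(\omega)$ when only $\omega_s$ is resampled. Let $G$ minimize

$$
\Lambda(G)=\mathbb E\,W\big(\mu(\omega),G(\phi_S(\omega))\big)
$$

over the $w$-Lipschitz maps $[0,1]^S\to\mathcal M$. A minimizer exists by the Arzelà–Ascoli theorem. Put $(G,w)$ in $\mathcal G_s$. This construction does not involve $\mathbb P$.

Now fix $\mathbb P\in\mathcal P_d(B)$. Applied to $P_s$, Theorem 1 gives $S$, $w^\circ$ and $G^\circ$, with $w^\circ\cdot v\le v_s-1$ and error at most $2v_s/q$. Round $w^\circ$ up to the grid to obtain $w$. Then $w\cdot v\le v_s-1/2$. Choose each $\phi_r$ by Lemma EC.2, so that $\mathbb E|\xi_r-\phi_r|\le22v_r/q$.

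Coupling through the resampled shock gives $\mathbb E\,W(P_s(\xi),\mu(\omega))\le22v_s/q$. For every $w$-Lipschitz $G$, we also have

$$
\mathbb E\,W\big(G(\xi_S),G(\phi_S(\omega))\big)\le22\,w\cdot v/q\le22v_s/q .
$$

Thus $\Lambda(G)$ and $\mathbb E\,W(P_s(\xi),G(\xi_S))$ differ by at most $44v_s/q$. Since $G^\circ$ is $w$-Lipschitz, the minimizer for this record has true error at most $(2+88)v_s/q\le90B/q$. □

## EC.3. Proof of Theorem 2 from Section 4.2

The following is a version of the simulation lemma (Kearns and Singh 2002).

**Lemma EC.3.** *Let the Lipschitz kernels $\hat P_s$ have response matrix $\hat\Theta$. For a Lipschitz problem with weights $u$, put*

$$
\hat\rho_s=\sum_{t\ge s}u_t\hat\theta_{ts},\qquad\mathcal E=\sum_s\hat\rho_s\,\mathbb E_{\mathbb P}W\big(P_s(\xi),\hat P_s(\xi)\big).
$$

*Then $|\hat J-J^*|\le\mathcal E$ and $\mathbb E_{\mathbb P}[F(\hat x(\xi),\xi)]\le J^*+2\mathcal E$.*

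*Proof.* Let $x^{(s)}$ collect the decisions with $\tau(j)\le s$, and let $X^{(s)}$ be the corresponding projection of $X$. The dynamic program starts from $V_d=F$ and sets

$$
U_s(x^{(s-1)},\zeta_{1:s})=\min\big\{V_s(x^{(s)},\zeta_{1:s}):x^{(s)}\in X^{(s)}\text{ extends }x^{(s-1)}\big\},
$$

$$
V_{s-1}(x^{(s-1)},\zeta_{1:s-1})=\int U_s(x^{(s-1)},\zeta_{1:s-1},z)\,\hat P_s(\zeta)(dz).
$$

Its value is $\hat J=U_0$. These functions are bounded and lower semicontinuous, and measurable minimizers exist (Bertsekas and Shreve 1978, Propositions 7.31 and 7.33). The minimizers define $\hat x$ on all histories.

Continue two histories $\zeta_{1:s},\zeta'_{1:s}$ using the kernels $\hat P$ and common shocks. Let $D_s(\zeta,\zeta')$ be the expectation of $\sum_tu_t|\xi_t-\xi'_t|$ for the completed paths. By backward induction, replacing $\zeta$ by $\zeta'$ changes $V_s$ and $U_s$ by at most $D_s(\zeta,\zeta')$. Indeed, the minimization is over a set that does not depend on $\zeta$, and the two integrals can be written using the same shock. In particular, $U_s$ is $\hat\rho_s$-Lipschitz in $\zeta_s$.

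Along any decision rule,

$$
F=U_0+\sum_{s=0}^d(V_s-U_s)+\sum_{s=1}^d(U_s-V_{s-1}).
$$

The first sum is nonnegative, and it vanishes for $\hat x$. Conditioning on $\xi_{1:s-1}$ gives

$$
|\mathbb E_{\mathbb P}[U_s-V_{s-1}]|\le\hat\rho_s\,\mathbb E_{\mathbb P}W(P_s,\hat P_s).
$$

Hence every rule costs at least $\hat J-\mathcal E$, while $\hat x$ costs at most $\hat J+\mathcal E$. □

*Proof of Theorem 2.* Each statistic $Z_{H,G,G'}$ lies in $[-1,1]$. By Hoeffding's inequality, all their sample averages are within $\eta$ of their expectations, except with probability at most

$$
2d\max_s|\mathcal G_s|^3e^{-N\eta^2/2}.
$$

This is at most $\beta$ once $N\ge q^{Cq}\log(d/\beta)$, which the hypothesis ensures. We work on the event that all these estimates hold.

Fix $s$, and let $(G^*,w^*)$ be the pair given by Proposition 1. Since $\varphi_\xi$ depends only on $\xi_{1:s-1}$,

$$
\mathbb EZ_{H,G,G'}=\mathbb E\big[H(\xi)\varphi_\xi-P_s(\xi)\varphi_\xi\big].
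$$

For $H=G^*$ this has absolute value at most $\eta$, so $G^*$ is accepted. For any accepted $H$, (EC.1) gives

$$
\mathbb E\,W(H,G^*)\le\mathbb EZ_{H,H,G^*}-\mathbb EZ_{G^*,H,G^*}+2/q\le3\eta+\eta+\eta .
$$

Therefore

$$
\mathbb E\,W\big(P_s(\xi),\hat P_s(\xi)\big)\le6\eta\le\frac{\delta}{4B}. \tag{EC.4}
$$

Next, $\hat v_s\le2v_s$ for all $s$. Indeed, if this holds for all earlier coordinates, the selection rule gives

$$
\hat v_s\le1+\sum_{r<s}w^*_r\hat v_r\le1+2\big(v_s-\tfrac12\big)=2v_s .
$$

For (a), let $\Delta_s=\mathbb E|\xi_s-\hat\xi_s|$. By (EC.4), $\Delta_s\le6\eta+\sum_r\hat\gamma_{sr}\Delta_r$. Hence $\Delta_s\le6\eta\hat v_s\le\delta/2$.

For (b), apply Lemma EC.3 with $\hat\Theta=(I-\hat\Gamma)^{-1}$. Then $\sum_s\hat\rho_s=u\cdot\hat v\le2B$, so $\mathcal E\le\delta/2$ for every Lipschitz problem. □

## EC.4. Proof of Theorem 3 from Section 5

**Part (a).** Consider the $\{0,1\}$-valued functions $\chi$ of $\langle\zeta_S\rangle$ with $|S|\le k$. There are at most $(d+1)^k2^{q^k}$ of them, including the two constants. Every component of a rule in $\mathcal H$ lies in their convex hull. By the scaling of $g_i$, the function $g_i(x(\zeta),\zeta)$ lies in the convex hull of the functions $\pm\chi(\zeta)$ and $\pm\chi(\zeta)\zeta_s$.

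Taking a convex hull does not change Rademacher complexity, and $[\cdot]_+$ is 1-Lipschitz. The standard bound for finite classes and the contraction inequality therefore apply (Bartlett and Mendelson 2002). With probability at least $1-\beta$, all the deviations in (a) are at most

$$
C\sqrt{\frac{q^k+k\log d+\log(1/\beta)}{N}}\le\frac\delta4 .
$$

**Part (b).** We will find $x\in\mathcal H$ with

$$
\mathbb Eg_0\le J^*+\frac1R,\qquad\frac12\,\mathbb E\big([g_i]_+^2\big)\le\frac1R\quad(i\in[m]). \tag{EC.5}
$$

This rule has $\mathbb Eg_0\le J^*+\delta/4$ and $\mathbb E[g_i]_+\le\delta/4$. By (a), it is feasible for (4), with objective value at most $J^*+\delta/2$. Applying (a) to $\hat x$ then proves (b).

For a probability vector $(\lambda_0,\dots,\lambda_m)$, let

$$
\psi(x,\zeta)=\lambda_0(g_0-J^*)+\frac12\sum_{i=1}^m\lambda_i[g_i]_+^2 .
$$

The expectation $\mathbb E\psi$ is linear in $\lambda$. It is convex and continuous on the polytope that parametrizes $\mathcal H$. By the minimax theorem, it suffices to find, for each $\lambda$, a rule in $\mathcal H$ with $\mathbb E\psi\le1/R$. Note that the infimum of $\mathbb E\psi$ over all decision rules is at most zero.

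**Step 1: Gradient descent on decision rules.** First-order methods with horizon-free iteration counts have been used in multi-stage programming by Zhang and Jaillet (2025). Here such a method serves only to establish regularity.

Let $\alpha_{ij}$ be the absolute sum of the coefficients of the monomials of $g_i$ that contain $x_j$. Let $\nu_j=\sum_{i\ge0}\lambda_i\alpha_{ij}$. Then $\sum_j\alpha_{ij}\le1$, $\sum_j\nu_j\le1$, and $|\partial_j\psi|\le\nu_j$ on the unit cube. Variables with $\nu_j=0$ do not appear in $\psi$, and we fix them at zero. By the Cauchy–Schwarz inequality,

$$
\psi(x+\Delta,\zeta)\le\psi(x,\zeta)+\nabla_x\psi(x,\zeta)\cdot\Delta+\frac12\sum_j\nu_j\Delta_j^2 .
$$

So $\mathbb E\psi$ is convex and 1-smooth on the Hilbert space of non-anticipative maps with squared norm $\sum_j\nu_j\mathbb Ex_j^2$. The decision rules form a closed convex subset of the unit ball. Projected gradient descent with unit step, started at $x^0=0$, is

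$$
x^{r+1}_j=\mathrm{clip}_{[0,1]}\Big(x^r_j-\nu_j^{-1}\,\mathbb E\big[\partial_j\psi(x^r(\xi),\xi)\mid\xi_{1:\tau(j)}\big]\Big).
$$

Its optimality gap after $R$ steps is at most $1/(2R)$ times the squared initial distance to a minimizer (Beck and Teboulle 2009, Theorem 3.1; the proof is the same in a Hilbert space). Hence $\mathbb E\psi(x^R(\xi),\xi)\le1/(2R)$.

**Step 2: Regularity of the iterates.** Let $\|f\|_v=\min\{u\cdot v:f\text{ is }u\text{-Lipschitz}\}$. This seminorm satisfies $\|\zeta_s\|_v\le B$ and

$$
\|fg\|_v\le\|f\|_\infty\|g\|_v+\|g\|_\infty\|f\|_v .
$$

Clipping and taking positive parts do not increase it. By Lemma EC.1 with $S=\emptyset$, neither do conditional expectations, if we use the versions constructed there.

Suppose that $\|x^r_j\|_v\le K_r$ for all $j$. Then $g_i(x^r(\cdot),\cdot)$ is bounded by one and has seminorm at most $K_r+B$. Also, $\partial_jg_i$ is bounded by $\alpha_{ij}$ and has seminorm at most $B\alpha_{ij}$. Hence $\|\partial_j\psi(x^r(\cdot),\cdot)\|_v\le\nu_j(K_r+2B)$, and we may take $K_{r+1}=2K_r+2B$. Since $K_0=0$, we obtain $1+K_R\le2^{R+1}B$.

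**Step 3: Approximation.** By Theorem 1, each $x^R_j$ is close in $L^1$ to a $[0,1]$-valued function of $\langle\xi_{S_j}\rangle$, where $S_j\subseteq[\tau(j)]$ and $|S_j|\le k$. The error is at most $2^{R+2}B/q\le1/(2R)$. These functions form a rule in $\mathcal H$. The replacement increases $\mathbb E\psi$ by at most $\sum_j\nu_j/(2R)\le1/(2R)$. Thus $\mathbb E\psi\le1/R$, which proves (EC.5). □

## EC.5. Proof of Theorem 4 from Section 6.1

In each construction, $\xi_{1:h}$ has a fixed distribution. Each $\xi_s$ with $s>h$ is an unknown deterministic function of $\xi_{1:h}$, and these functions are drawn independently. We bound the excess cost averaged over this prior.

The problem separates over $s$, and the optimal cost is zero for $s>h$. The excess cost is therefore at least

$$
\frac1d\sum_{s>h}\mathbb E|x_s-\xi_s|\ge\frac12\min_{s>h}\mathbb E|x_s-\xi_s| . \tag{EC.6}
$$

Let $\mathcal F_s$ be generated by the data, the randomness of the procedure, and the new history $\xi_{1:s-1}$.

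**Part (a).** Let $\xi_{1:h}$ be independent fair bits, and let $\xi_s=L\xi_{\pi_s}$ with $\pi_s$ uniform on $[h]$. This process belongs to $\mathcal L_d(L)$.

Group the indices in $[h]$ by their $N$ observed values. There are at most $2^N$ groups. Given $\mathcal F_s$, the index $\pi_s$ is uniform on its group. Let $\pi'_s$ be an independent draw from that group. Then $\pi'_s=\pi_s$ with probability at most $2^N/h$, and the pair $(\pi_s,\pi'_s)$ is independent of the new bits $\xi_{1:h}$. By the triangle inequality,

$$
\mathbb E|x_s-\xi_s|\ge\frac L2\,\mathbb E|\xi_{\pi_s}-\xi_{\pi'_s}|\ge\frac L4\Big(1-\frac{2^N}h\Big).
$$

Now apply (EC.6).

**Part (b).** Keep the fair bits. Let $\xi_s=(L/k)f_s(\xi_{1:k})$, where $f_s:\{0,1\}^k\to\{0,1\}$ is uniformly random. The multilinear extension of this kernel has weight $L/k$ on each of $k$ coordinates. So the process belongs to $\mathcal L_d(L)$.

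With probability at least $1-N2^{-k}$, the new value of $\xi_{1:k}$ does not occur in the data. On that event, $\xi_s$ is uniform on $\{0,L/k\}$ given $\mathcal F_s$. The conditional expected cost is then at least $L/(2k)$, and (EC.6) applies.

**Part (c).** We use the codes of Spielman (1996). There are absolute constants $c_0\in(0,1)$ and $C_0$ such that every $k$ admits a map $\{0,1\}^k\to\{0,1\}^\ell$ with two properties. It is computed by a circuit of at most $C_0k$ two-input Boolean gates. Distinct inputs give outputs that differ in at least $c_0\ell$ positions.

Let $\xi_{1:k}$ be fair bits, and let the following coordinates simulate the circuit. For a gate with multilinear extension $g$ and inputs $\xi_a,\xi_b$, add a coordinate equal to $g(\xi_a,\xi_b)/2$. Its weights sum to one. Then add $\lceil1/\log_2L\rceil$ coordinates of the form $\xi_r=\min\{1,L\xi_{r-1}\}$. Each has weight $L$, and the last equals the output of the gate. For $k=\lfloor c_Ld\rfloor$ with $c_L$ small enough, the simulation uses at most $h$ coordinates. Set the unused ones to zero.

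For $s>h$, let $\xi_s=c_0f_s(\xi_{1:k})$, with $f_s$ uniformly random. Regard this as a function of the codeword. On the set of codewords, it is Lipschitz with weight $1/\ell$ at each position. McShane's extension theorem, followed by clipping, extends it to $[0,1]^\ell$ with the same weights, which sum to one. Hence the process belongs to $\mathcal L_d(L)$. The argument of (b), with $c_0$ in place of $L/k$, completes the proof. □

## EC.6. Proof of Theorem 5 from Section 6.2

Let $\bar W$ be the 1-Wasserstein distance on $[0,1]^d$ with cost $\|\zeta-\zeta'\|_1/d$. Let $\epsilon=44B/q$, where $q$ is chosen at the end.

**Step 1: A finite net.** By Lemma EC.2, each member of $\mathcal S_d(B)$ is approximated, in every coordinate, within $\epsilon/2$ by a tuple in $\mathcal D^d$. Select one member, together with its kernels, for each tuple that occurs. This gives a set $\mathcal N\subseteq\mathcal S_d(B)$ with $\log|\mathcal N|\le d\,q^{Cq}\log d$. Some $\mathbb P^\circ\in\mathcal N$ satisfies $\bar W(\mathbb P,\mathbb P^\circ)\le\epsilon$.

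**Step 2: Selection.** For each pair in $\mathcal N$, fix a function $f$ attaining $\bar W$ in Kantorovich duality. Its weights are $1/d$. By the bound on the column sums of $\Theta$, each increment of $\mathbb E[f(\xi)\mid\omega_{1:s}]$ lies conditionally in an interval of length $B/d$. The Azuma–Hoeffding inequality shows that $|\mathbb E_Nf-\mathbb Ef|>\epsilon$ with probability at most

$$
2\exp(-2Nd\epsilon^2/B^2).
$$

The factor $d$ in this exponent cancels the one in $\log|\mathcal N|$. Thus, for $N\ge q^{Cq}\log(d/\beta)$, all these sample averages are accurate to $\epsilon$ with probability at least $1-\beta$.

Choose $\hat{\mathbb P}\in\mathcal N$ to minimize $\max_f|\mathbb E_{\hat{\mathbb P}}f-\mathbb E_Nf|$. This score is at most $2\epsilon$ for $\mathbb P^\circ$, and hence for $\hat{\mathbb P}$. So $\bar W(\hat{\mathbb P},\mathbb P^\circ)\le4\epsilon$ and $\bar W(\hat{\mathbb P},\mathbb P)\le5\epsilon$.

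**Step 3: From distributions to kernels.** Take an optimal coupling $(\xi,\hat\xi)$ and let $\Delta_s=\mathbb E|\xi_s-\hat\xi_s|$. With $\hat\Gamma$ the influence matrix of $\hat{\mathbb P}$, put $\kappa_s=\Delta_s+(\Gamma_s+2\hat\Gamma_s)\cdot\Delta$. The column-sum bounds give $\frac1d\sum_s\kappa_s\le20B\epsilon$.

For a 1-Lipschitz $\varphi:[0,1]\to[0,1]$, define

$$
D(\zeta)=P_s(\zeta)\varphi-\hat P_s(\zeta)\varphi,\qquad Z(\zeta)=D(\zeta)\big(\varphi(\zeta_s)-\hat P_s(\zeta)\varphi\big).
$$

Conditioning on the first $s-1$ coordinates gives $\mathbb EZ(\xi)=\mathbb ED(\xi)^2$ and $\mathbb EZ(\hat\xi)=0$. The function $Z$ is $(\mathbf e_s+\Gamma_s+2\hat\Gamma_s)$-Lipschitz. Therefore $\mathbb ED(\xi)^2\le\kappa_s$.

Let $p=\lceil8B/\delta\rceil$. Every member of $\Phi_p$ is a signed sum of the $p$ ramps $\min\{[z-(l-1)/p]_+,1/p\}$. Apply the last bound to each ramp. Then (EC.1) and Jensen's inequality give

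$$
\frac1d\sum_s\mathbb E\,W\big(P_s(\xi),\hat P_s(\xi)\big)\le p\sqrt{20B\epsilon}+\frac2p .
$$

**Step 4: Decisions.** In Lemma EC.3 we have $\hat\rho_s\le B/d$. Hence $\mathcal E\le Bp\sqrt{20B\epsilon}+\delta/4$. Taking $q=\lceil CB^6/\delta^4\rceil$ makes $\mathcal E\le\delta/2$. For this $q$, the sample size required in Step 2 is at most $\exp(C(B/\delta)^7)\log(d/\beta)$. □
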